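# On the Convergence of AdaMuon with a Stochastic Sign: Removing the Cosine Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMuon signs the momentum, orthogonalizes it, divides by an entrywise second moment and rescales the result. Its known complexity, $\mathcal O(\kappa^{-4}n^2L\Delta\sigma^2\epsilon^{-4})$ for $m\times n$ weights with $m\ge n$, assumes that the cosine between momentum and update always exceeds some $\kappa>0$. This assumption can fail, and the method can then diverge. We remove both the assumption and the factor $\kappa^{-4}$ by making the sign stochastic and leaving the other operations unchanged. For smooth nonconvex losses with bounded gradient variance, the complexity is $\mathcal O(n^2L\Delta\sigma^2\epsilon^{-4})+\tilde{\mathcal O}(mnL\Delta\epsilon^{-2}+m^2)$. No constant tuning of the deterministic sign attains this leading term: even when the cosine assumption holds, it can require $\Omega(\kappa^{-2}n^2L\Delta\sigma^2\epsilon^{-4})$ steps. For star-convex losses we obtain complexity $\tilde{\mathcal O}(\epsilon^{-2})$ with constant probability, in place of $\tilde{\mathcal O}(\epsilon^{-3})$, without assuming bounded iterates.

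## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Its analysis starts from an identity: the inner product of a matrix with its polar factor is its nuclear norm. AdaMuon (Si et al., 2025) inserts an entrywise sign before the polar factor and an entrywise normalization after it. The identity then fails, and the update need not be a descent direction.

This paper asks whether the complete AdaMuon update can be made to converge under smoothness and bounded variance alone. We show that randomizing the sign suffices.

### 1.2 Related work

**Convergence analysis of AdaMuon.** The closest work is Anonymous (2026). It assumes that the momentum $M_t$ and update $U_t$ satisfy
$$\langle M_t,U_t\rangle\ge\kappa\|M_t\|_F\|U_t\|_F\quad\text{at every step}.\tag{1}$$
Its Theorem 3.2 bounds the average nuclear norm of the gradient by $\mathcal O(\kappa^{-1}(n^2L\Delta\sigma^2/T)^{1/4})$ to leading order. For star-convex losses it obtains $\tilde{\mathcal O}(\epsilon^{-3})$, assuming also that the iterates are bounded.

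Condition (1) does not hold in general. Smirnova & Kravatskiy (2026) give a $5\times5$ gradient for which signing before orthogonalization produces ascent. Kim et al. (2026) show that stateless AdaMuon diverges on a convex quadratic. The former paper restores convergence by error feedback, but the resulting method orthogonalizes a real-valued gradient estimator and has no second moment.

**Muon and other variants.** Shen et al. (2025) prove $\mathcal O(n^2L\Delta\sigma^2\epsilon^{-4})$ for Muon under Frobenius smoothness. Zhang & Lin (2026) and Kim et al. (2026) analyze row-normalized variants whose alignment is always positive. Their leading terms grow as the alignment constant decreases. For star-convex losses, Qian & Richtárik (2026) obtain the rate $\tilde{\mathcal O}(T^{-1/3})$ for inexact Muon-type methods.

**Stochastic signs.** Randomization is a known repair for sign descent (Chen et al., 2020; Safaryan & Richtárik, 2021). We use a row-wise, thresholded form of the operator of Safaryan and Richtárik. Unbiasedness of the sign does not suffice here, because three nonlinear operations follow it, and one of them depends on the whole history.

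### 1.3 Contributions

- We prove that with a stochastic sign the expected AdaMuon update is aligned with the momentum in every row (Lemma 2.4). This covers all shapes, all stabilizers, and both exact and Newton–Schulz orthogonalization.
- We obtain the nonconvex rate without (1), with an absolute constant in place of $\kappa^{-1}$ in the leading term (Theorem 3.3).
- We obtain the rate $\tilde{\mathcal O}(T^{-1/2})$ for star-convex losses, without (1) or bounded iterates (Theorem 3.5).
- We prove that the deterministic sign must lose a power of $\kappa$ even when (1) holds (Theorem 3.7).

## 2 Preliminaries

### 2.1 Main problem and assumptions

We minimize $f(W)=\mathbb E_\xi f(W;\xi)$ over $\mathbb R^{m\times n}$, transposing if necessary so that $m\ge n$. The initial point is deterministic, and $f(W_0)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.

Row $i$ of a matrix $X$, viewed as a column vector, is $X_i$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants. For a horizon $T$ we put $\ell=2\log(3mT)$.

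**Assumption 2.1 (Smoothness).** For all $W,W'$, $\|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$.

**Assumption 2.2 (Gradient noise).** For all $W$, $\mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$.

### 2.2 AdaMuon with a stochastic sign

**Definition 2.3 (Orthogonalization).** Fix $\varphi:(0,\sqrt n]\to[0,1]$ with $\varphi(x)\ge0.99$ for $x\ge0.1$. If $S\in\{\pm1\}^{m\times n}$ has compact SVD $S=\sqrt m\sum_kx_ky_kz_k^\top$, set $\operatorname{Orth}(S)=\sum_k\varphi(x_k)y_kz_k^\top$.

The choice $\varphi=1$ is the polar factor. The definition also covers $C\log(2n)$ or more Newton–Schulz steps $X\mapsto\frac32X-\frac12XX^\top X$ started at $S/\|S\|_F$. Indeed, the scalar map is increasing on $[0,1]$ and preserves that interval. It multiplies values below $1/2$ by at least $11/8$, and it takes $1/2$ above $0.99$ in four steps.

**Algorithm 1 (AdaMuon with a stochastic sign).** The inputs are $W_0$, $\eta,\tau>0$, $\delta\in(0,1]$, $\varepsilon\ge0$ and $\beta=1-\alpha\in[0,1)$. Set $M_{-1}=V_{-1}=0$. For $t=0,\dots,T-1$:

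1. Draw $\xi_t$. Set $G_t=\nabla f(W_t;\xi_t)$, $M_t=\beta M_{t-1}+G_t$ and $N_t=\alpha M_t$.
2. Set $P_{t,i}=\delta N_{t,i}/\max\{\tau,\|N_{t,i}\|\}$ and $S_t=\operatorname{Sign}(P_t+Z_t)$, where $Z_t$ has fresh independent entries uniform on $[-1,1]$.
3. Set $O_t=\operatorname{Orth}(S_t)$ and $V_t=\beta V_{t-1}+\alpha\,O_t\odot O_t$.
4. Set $\hat O_t=O_t\oslash(\sqrt{V_t}+\varepsilon)$ entrywise, with $0/0=0$.
5. Set $U_t=\sqrt{mn}\,\hat O_t/\|\hat O_t\|_F$ and $W_{t+1}=W_t-\eta U_t$.

The RMS constant $0.2$ is absorbed into $\eta$. Taking $S_t=\operatorname{Sign}(M_t)$ and the polar factor of the compact SVD gives the method analyzed by Anonymous (2026), which we call *deterministic-sign AdaMuon*. As in that analysis, there is no weight decay.

Let $\mathcal F_t$ be the history before $\xi_t$ is drawn, and let $\mathcal H_t$ also include $\xi_t$. Given $\mathcal H_t$, the entries of $S_t$ are independent signs with mean $P_t$. Write $\bar U_t=\mathbb E[U_t\mid\mathcal H_t]$. The following lemma takes the place of (1).

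**Lemma 2.4 (Alignment).** *There is an absolute constant $c\in(0,1/100]$ with the following property. Suppose*
$$\delta=c/\sqrt\ell,\qquad 0<\alpha\le c^2/(m\ell).\tag{2}$$
*For each $m\ell/c^2\le t<T$ there is an event $\mathcal G_t\in\mathcal H_t$, of probability at least $1-T^{-3}$, on which every row satisfies*
$$\langle P_{t,i},\bar U_{t,i}\rangle\ge\tfrac16\|P_{t,i}\|^2,\qquad\|\bar U_{t,i}\|\le3\|P_{t,i}\|.$$

The proof is in Appendix A. The full matrix $S_t$ can be far from uniformly distributed, but exchanging two of its rows changes its law only slightly. The behavior of one row can therefore be read from an average over all rows. Fourth moments of the singular values control that average.

## 3 Convergence analysis

### 3.1 Nonconvex case

The first lemma separates the mean of the update from its fluctuation.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*
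$$\sum_{t<T}\mathbb E\|N_t-\nabla f(W_t)\|_F^2\le3\alpha\sigma^2T+\frac{6L\Delta}{\alpha}+\frac{12L^2\eta^2}{\alpha^2}\sum_{t<T}\mathbb E\|\bar U_t\|_F^2+\frac{6L^2\eta^2mnT}{\alpha}.$$

We measure progress by $\Psi(X)=\sum_i\psi(\|X_i\|)$, where $\psi(x)=\min\{x^2,\tau x\}$.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, condition (2), and $\eta=\alpha\tau/(300\delta L)$,*
$$\frac1T\sum_{t<T}\mathbb E\big[\Psi(\nabla f(W_t))+\Psi(N_t)\big]\le C\left[\frac{L\Delta}{\alpha T}+\alpha\sigma^2+\Big(\alpha+\frac{m\ell}T\Big)mn\ell\tau^2\right].$$

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $T\ge m^2\ell^2$. Run Algorithm 1 with any $\varepsilon\ge0$ and*
$$\delta=\frac c{\sqrt\ell},\quad\alpha=\min\left\{\frac{c^2}{m\ell},\sqrt{\frac{L\Delta}{\sigma^2T}}\right\},\quad\tau=\sqrt{\frac{L\Delta}{n\alpha T}},\quad\eta=\frac{\alpha\tau}{300\delta L}.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le C\left[\Big(\frac{n^2L\Delta\sigma^2}T\Big)^{1/4}+\Big(\frac{mn\ell L\Delta}T\Big)^{1/2}\right].\tag{3}$$

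**Remark.** The right side of (3) is at most $\epsilon$ after
$$\mathcal O(n^2L\Delta\sigma^2\epsilon^{-4})+\tilde{\mathcal O}(mnL\Delta\epsilon^{-2}+m^2)$$
steps, with one sample per step. The leading term contains no $\kappa$, no $m$ and no logarithm. It agrees with the bound of Shen et al. (2025) for plain Muon.

The lower-order terms are the cost of randomization. The injected noise is substantial, at least of order $\sqrt{n\ell}$ times the RMS entry of a row, and $c$ is not optimized. The theorem is a worst-case guarantee and makes no claim about training speed in practice.

**Proof Sketch.** By Lemma 2.4, a step decreases $f$ in proportion to $\Psi(N_t)$, up to the momentum error and a second-order term. The same quantity bounds the squared mean update. The third term of Lemma 3.1 is thus absorbed by the descent, at a step size that loses no alignment factor. Fluctuations enter only through the last term, which has one fewer power of $1/\alpha$. See Appendix B.

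### 3.2 Star-convex case

Suppose that $f$ is star-convex about a minimizer $W^*$. We use only the consequence
$$\langle\nabla f(W),W-W^*\rangle\ge f(W)-f^*.$$
We need a finer description of the mean update. Define
$$w_{t,s}=\frac{\alpha\beta^{t-s}}{1-\beta^{t+1}}\quad(0\le s\le t),\qquad w_t=\alpha+\frac1{t+1}.$$
The weights $w_{t,s}$ sum to one over $s$. Since $\beta^k\le(1+\alpha k)^{-1}$, they satisfy $w_{t,s}\le\beta^{t-s}w_t$.

**Lemma 3.4.** *Under (2), there is $a\in[0.68,1.45]$, depending only on $m,n,\varphi$, such that on $\mathcal G_t$,*
$$\|\bar U_t-aP_t\|_F\le C\vartheta_t\|P_t\|_F,\qquad\vartheta_t=\sqrt{m\ell w_t}+\sqrt\ell\Big(\|P_t\|_F+\sum_{s\le t}w_{t,s}\|P_s\|_F\Big).$$

**Theorem 3.5.** *Let $f$ be star-convex, let Assumptions 2.1 and 2.2 hold, and let $R>0$ satisfy $\|W_0-W^*\|_F\le R$. Put $\Sigma^2=\sigma^2+mn\ell L^2R^2/c^2$, and suppose $\sqrt T\ge m\ell\Sigma/(LR)$. Run Algorithm 1 with*
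$$\delta=\frac c{\sqrt\ell},\quad\tau=LR,\quad\alpha=\frac{LR}{\Sigma\sqrt T},\quad\eta=\frac{\alpha\tau}{300\delta L}.$$
*Then*
$$\left(\frac1T\sum_{t<T}\mathbb E\sqrt{f(W_t)-f^*}\right)^2\le\frac{CR\Sigma}{\sqrt T}.$$

**Remark.** By Markov's inequality, a uniformly sampled iterate is $\epsilon$-optimal with probability $0.9$ after $\tilde{\mathcal O}((\sigma^2R^2+mnL^2R^4)\epsilon^{-2})$ steps, for small $\epsilon$. The gain over Anonymous (2026) is in the exponent and the assumptions. The output criterion differs, since that work bounds the expected gap of the last iterate.

**Proof Sketch.** Lemmas 3.2 and 3.4 show that the method is heavy-ball SGD with a small accumulated bias. We measure distance to $W^*$ with a Lipschitz potential, so the bias can be controlled without bounding the iterates. See Appendix C.

### 3.3 Limits of the deterministic sign

Some change to the algorithm is necessary. The next statement is a small extension of the counterexamples of Smirnova & Kravatskiy (2026) and Kim et al. (2026) to the method with its second moment.

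**Proposition 3.6.** *For $m\ge n\ge5$ there are a nonnegative convex quadratic and an initial point for which deterministic-sign AdaMuon, with exact gradients, has $f(W_t)\to\infty$ for all $\eta>0$, $\beta\in[0,1)$ and $\varepsilon\ge0$.*

Assuming (1) does not close the gap to Theorem 3.3.

**Theorem 3.7.** *Let $k\ge2$ be an integer, $m\ge kn$, $L,\Delta,\sigma>0$ and $T\ge k\sigma^2/(L\Delta)$. For every constant choice of $\eta,\beta,\varepsilon$ there is a problem satisfying Assumptions 2.1 and 2.2, with initial gap at most $\Delta$, on which deterministic-sign AdaMuon satisfies (1) almost surely with $\kappa=k^{-1/2}$, and*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\ge\frac1{C\sqrt\kappa}\Big(\frac{n^2L\Delta\sigma^2}T\Big)^{1/4}.$$

**Remark.** Take $k=\lfloor m/n\rfloor$. For small $\epsilon$, Algorithm 1 then improves the worst-case complexity by a factor $\Omega(m/n)$, even on the problems covered by the earlier theorem.

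**Proof Sketch.** If $\alpha$ is small, momentum carries the iterate across an oscillating loss without stopping. If $\alpha$ is large, skewed noise reverses the signs of many small coordinates and cancels the progress in one large coordinate. See Appendix D.

## A Alignment of the expected update

The constants $C$ in this appendix do not depend on $c\le1/100$. We fix $c$ at the end of Section A.2.

### A.1 Auxiliary lemmas

Under $\mathbb E_P$, the matrix $S$ has independent sign entries with mean $P$, and $O=\operatorname{Orth}(S)$. Let $\rho(P)=\max_i\|P_i\|$, and let $P^{(i)}$ be $P$ with row $i$ set to zero. For a real function $Y(S)$ put $\|Y\|_{(i)}=(\mathbb E_{P^{(i)}}Y^2)^{1/2}$.

**Lemma A.1 (Change of measure).**

*(a) Suppose $P,P'$ agree outside a set $I$ of entries, and both restrictions to $I$ have Euclidean norm at most $r\le1/(8\sqrt\ell)$. If $|Y|\le e^\ell$, then*
$$|\mathbb E_{P'}Y-\mathbb E_PY|\le16\sqrt\ell\,r\,(1+\mathbb E_P|Y|).$$

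*(b) If $\|P_i\|\le1$ and $Y$ changes sign when row $i$ is negated, then*
$$\big|\mathbb E_PY-\mathbb E_{P^{(i)}}[Y\langle S_i,P_i\rangle]\big|\le\|P_i\|^2\|Y\|_{(i)},\qquad|\mathbb E_PY|\le2\|P_i\|\,\|Y\|_{(i)}.$$

*Proof.* (a) Let $P^0$ be $P$ set to zero on $I$. The density of the law with mean $P$, relative to the law with mean $P^0$, is $\Lambda=\prod_{(i,j)\in I}(1+P_{ij}S_{ij})$.

Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\|g\|_{L^q}^2\le\sum_A(q-1)^{|A|}\hat g(A)^2$ for $q\ge2$ and a function $g$ of uniform signs with Fourier coefficients $\hat g(A)$. Hence
$$\|\Lambda-1\|_{L^\ell}^2\le e^{\ell r^2}-1\le2\ell r^2.$$
Under $P^0$ we also have $\|Y\|_{L^{\ell/(\ell-1)}}\le e(\mathbb E_{P^0}|Y|)^{1-1/\ell}$. Hölder's inequality gives
$$|\mathbb E_PY-\mathbb E_{P^0}Y|\le4\sqrt\ell\,r\,(1+\mathbb E_{P^0}|Y|),$$
and the same bound holds for $P'$. Applied to $|Y|$, it gives $1+\mathbb E_{P^0}|Y|\le2(1+\mathbb E_P|Y|)$. Adding the bounds for $P$ and $P'$ proves (a).

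(b) Take $I$ to be row $i$. Oddness gives $\mathbb E_{P^{(i)}}Y=0$. Parseval's identity gives
$$\|\Lambda-1-\langle S_i,P_i\rangle\|_{(i)}^2\le e^{\|P_i\|^2}-1-\|P_i\|^2\le\|P_i\|^4.$$
Both claims follow from Cauchy–Schwarz. □

**Lemma A.2 (Spectral moments).** *Let $\rho(P)\le1/100$. Put $J=O^\top S/\sqrt m$, which is symmetric positive semidefinite, and $\Gamma_0=\sqrt n/\|O\|_F\ge1$. Then, for every unit vector $z$,*
$$0.47I\preceq\mathbb E_PO^\top O\preceq I,\qquad\mathbb E_PJ\succeq0.68I,\qquad\mathbb E_P\Gamma_0^2\le2.1,\qquad\mathbb E_P[\Gamma_0\|Jz\|]\le1.45.$$

*Proof.* The matrix $A_i=\mathbb E_PS_iS_i^\top=I+P_iP_i^\top-\operatorname{diag}(P_i\odot P_i)$ is within $10^{-4}$ of $I$ in spectral norm. Independence of the rows gives
$$\|\mathbb E_P(S^\top S)^2\|_2=\Big\|n\sum_iA_i+\sum_{i\ne k}A_iA_k\Big\|_2\le2.001m^2.$$

In the notation of Definition 2.3, let $\mu$ be the expectation of the measure that places mass $\langle z,z_k\rangle^2$ at $x_k$. Its total mass is at most one, and
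$$\int x^4d\mu\le2.001,\qquad\int_{x\ge0.1}x^2d\mu\ge0.9899.$$
Cauchy–Schwarz and Hölder's inequality give, respectively,
$$\int\varphi^2d\mu\ge0.99^2\,\frac{0.9899^2}{2.001}>0.47,\qquad\int x\varphi\,d\mu\ge0.99\,\frac{0.9899^{3/2}}{2.001^{1/2}}>0.68.$$
Together with $\|O\|_2\le1$, these prove the first two claims.

Since $\sum_kx_k^2=n$, at least $(0.99n)^2/\sum_kx_k^4$ of the $x_k$ are at least $0.1$. Thus $\Gamma_0^2\le\sum_kx_k^4/(0.99^4n)$, whose mean is below $2.1$. Finally, $\mathbb E_P\|Jz\|^2\le\mathbb E_P\|Sz\|^2/m\le1.0001$, and Cauchy–Schwarz gives the last claim. □

**Lemma A.3 (Row exchange).** *Let $\sqrt\ell\rho(P)\le1/100$. Let $F(S)\in\mathbb R^{m\times n}$ satisfy $F(QS)=QF(S)$ for all signed permutation matrices $Q$. Suppose $\|F\|_F^2\le mn$ and $\mathbb E_PF^\top F\preceq3mI$. Then, for every $i$ and $P'\in\{P,P^{(i)}\}$,*
$$\Big\|\mathbb E_{P'}F_iF_i^\top-\tfrac1m\mathbb E_PF^\top F\Big\|_2+\Big\|\mathbb E_{P'}F_iS_i^\top-\tfrac1m\mathbb E_PF^\top S\Big\|_2\le C\sqrt\ell\rho(P).$$

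*Proof.* Fix unit vectors $z,z'$. Take either $Y_k=\langle F_k,z\rangle^2$ for all $k$, or $Y_k=\langle F_k,z\rangle\langle S_k,z'\rangle$ for all $k$. In both cases $|Y_k|\le mn\le e^\ell$ and $m^{-1}\sum_k\mathbb E_P|Y_k|\le3$.

Let $P''$ be $P'$ with rows $i$ and $k$ exchanged. Equivariance gives $\mathbb E_{P'}Y_i=\mathbb E_{P''}Y_k$. The matrices $P''$ and $P$ differ in at most two rows. Lemma A.1(a) with $r=\sqrt2\rho(P)$ therefore gives
$$|\mathbb E_{P'}Y_i-\mathbb E_PY_k|\le C\sqrt\ell\rho(P)(1+\mathbb E_P|Y_k|).$$
Average over $k$ and take the supremum over $z,z'$. □

### A.2 Proof of Lemma 2.4

Fix $t\ge m\ell/c^2$ and put
$$\theta=\sqrt{m\ell w_t}+\sqrt\ell\Big(\rho(P_t)+\sum_{s\le t}w_{t,s}\rho(P_s)\Big).$$
Condition (2) gives $\theta\le4c$.

**Step 1: the second moment.** Write
$$\bar V:=\frac{mV_t}{1-\beta^{t+1}}=X+mw_{t,t}\,O_t\odot O_t,\qquad X=\sum_{s<t}mw_{t,s}\,O_s\odot O_s.$$
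Define $v_j=\sum_{s\le t}w_{t,s}(\mathbb E_{P_s}O^\top O)_{jj}$, which lies in $[0.47,1]$ by Lemma A.2. Both $X$ and $v$ are $\mathcal H_t$-measurable. Lemma A.3 with $F=\sqrt m\,O$ gives
$$\big|m\mathbb E_{P_s}O_{ij}^2-(\mathbb E_{P_s}O^\top O)_{jj}\big|\le C\sqrt\ell\rho(P_s).\tag{4}$$

Consider the martingale sum $\sum_{s<t}mw_{t,s}(O_{s,ij}^2-\mathbb E_{P_s}O_{ij}^2)$. Its increments are bounded by $mw_t$. By (4) and $O_{ij}^4\le O_{ij}^2$, its conditional variances sum to at most $Cmw_t$.

For increments bounded by $b$ and total conditional variance at most $v$, the inequality of Freedman (1975) bounds the two-sided tail at $x$ by $2\exp(-x^2/(2v+2bx))$. Take $x=C'\sqrt{m\ell w_t}$ with $C'$ a large absolute constant. Since $m\ell w_t\le1$, the tail is at most $2e^{-3\ell}$.

Let $\mathcal G_t$ be the event that all $mn$ sums have modulus at most $x$. Its complement has probability at most $2mne^{-3\ell}\le T^{-3}$. On $\mathcal G_t$, (4) and $w_{t,t}\le\theta$ give
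$$|X_{ij}-v_j|\le C\theta\quad\text{for all }i,j.\tag{5}$$
We take $c$ small enough that this implies $X_{ij}\ge1/4$.

**Step 2: reduction to an equivariant map.** Condition on $\mathcal H_t$ and assume $\mathcal G_t$. Hold $X$ and $v$ fixed, drop the index $t$, and regard $U$ as a function of $S$. Put
$$\varepsilon'=\varepsilon\sqrt{\frac m{1-\beta^{t+1}}},\qquad g(x)=\frac{1+\varepsilon'}{\sqrt x+\varepsilon'},\qquad D=\operatorname{diag}(g(v_j)).$$
For every $\varepsilon'\ge0$ we have $I\preceq D\preceq\frac32I$, and $|g'|\le4$ on $[1/4,\infty)$. Define
$$\Gamma=\frac{\sqrt n}{\|OD\|_F}\in[2/3,\Gamma_0],\qquad F=\sqrt m\,\Gamma O.$$
By Lemma A.2, $F$ satisfies the hypotheses of Lemma A.3. In particular,
$$\mathbb E_{P^{(i)}}F_iF_i^\top\preceq CI.\tag{6}$$

Decompose $g(\bar V_{ij})=D_{jj}+a_{ij}+b_{ij}$, where $a_{ij}=g(X_{ij})-g(v_j)$. The number $a_{ij}$ does not depend on $S$, and $|a_{ij}|\le C\theta$ by (5). Since $mw_{t,t}\le\theta$, we have $|b_{ij}|\le4\theta O_{ij}^2$. As $\|O_i\|\le1$, this gives $\|b_i\|\le4\theta$.

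The update equals
$$U=\lambda\,F\odot g(\bar V),\qquad\lambda=\frac{\|OD\|_F}{\|O\odot g(\bar V)\|_F},$$
and $|\lambda-1|\le C\theta\le1$ for small $c$. For a unit vector $z$ it follows that
$$|\langle U_i-DF_i,z\rangle|\le C\theta|\langle F_i,Dz\rangle|+2|\langle F_i,a_i\odot z\rangle|+8\theta\|F_i\odot z\|.$$
By (6), each term on the right has $\|\cdot\|_{(i)}$-norm at most $C\theta$.

Negating row $i$ of $S$ negates $O_i$ and leaves $O\odot O$ unchanged. It therefore negates both $U_i$ and $F_i$. Lemma A.1(b) now gives
$$\|\mathbb E_PU_i-D\,\mathbb E_PF_i\|\le C\theta\|P_i\|.$$

**Step 3: the linear response.** Set $H=m^{-1}\mathbb E_PF^\top S=\mathbb E_P[\Gamma J]$. By Lemma A.1(b) and (6), $\mathbb E_PF_i$ is within $C\|P_i\|^2$ of $\mathbb E_{P^{(i)}}[F_iS_i^\top]P_i$. By Lemma A.3, the latter is within $C\theta\|P_i\|$ of $HP_i$. Hence
$$\|\bar U_i-DHP_i\|\le C\theta\|P_i\|.\tag{7}$$

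The matrix $H$ is symmetric, and Lemma A.2 gives $0.45I\preceq H\preceq1.45I$. Since $\|D-\frac54I\|_2\le\frac14$, every vector $p$ satisfies
$$\langle p,DHp\rangle\ge\big(\tfrac54\cdot0.45-\tfrac14\cdot1.45\big)\|p\|^2=\tfrac15\|p\|^2,\qquad\|DHp\|\le2.2\|p\|.$$
Choose $c$ so that, in addition, $C\theta\le1/30$ in (7). Both claims follow. □

### A.3 Proof of Lemma 3.4

For $P=0$ the law of $S$ is invariant under signed column permutations. Thus $\mathbb E_0O^\top O=v_0I$ and $\mathbb E_0[\Gamma_0J]=aI$ for scalars $v_0,a$. Lemma A.2 gives $a\in[0.68,1.45]$. For every $P$ with $\rho(P)\le1/100$,
$$\|\mathbb E_PO^\top O-v_0I\|_2+\|\mathbb E_P[\Gamma_0J]-aI\|_2\le C\sqrt\ell\|P\|_F.\tag{8}$$
If $\sqrt\ell\|P\|_F\le1/8$, this follows by applying Lemma A.1(a), over all entries, to quadratic forms, using $\|\Gamma_0J\|_2\le n$. Otherwise it holds because Lemma A.2 bounds the left side by a constant.

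By (8), the diagonal entries of $D$ lie in an interval of length $C\vartheta_t$. That interval contains $\Gamma_0/\Gamma=\|OD\|_F/\|O\|_F$. Hence $\|\Gamma D-\Gamma_0I\|_2\le C\vartheta_t\Gamma_0$. The last claim of Lemma A.2 gives $\|DH-\mathbb E_{P_t}[\Gamma_0J]\|_2\le C\vartheta_t$, and (8) then gives $\|DH-aI\|_2\le C\vartheta_t$.

Combine this with (7) and $\theta\le\vartheta_t$, and sum the squared bounds over the rows. □

## B Nonconvex case

Write $\nabla_t=\nabla f(W_t)$ and $e_t=N_t-\nabla_t$. Smoothness and $f\ge f^*$ give $\|\nabla_0\|_F^2\le2L\Delta$.

### B.1 Proof of Lemma 3.1

We split the error into noise and lag, following Cutkosky & Mehta (2020). With $W_s=W_0$ for $s<0$,
$$e_t=\sum_{k=0}^t\alpha\beta^k(G_{t-k}-\nabla_{t-k})-\beta^{t+1}\nabla_0+\sum_{k\ge0}\alpha\beta^k(\nabla_{t-k}-\nabla_t).$$
Martingale orthogonality, Jensen's inequality and smoothness give
$$\mathbb E\|e_t\|_F^2\le3\alpha\sigma^2+6\beta^{2t+2}L\Delta+3L^2\sum_{k\ge0}\alpha\beta^k\,\mathbb E\|W_t-W_{t-k}\|_F^2.$$
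The martingale differences $U_s-\bar U_s$ have second moment at most $mn$. Therefore
$$\mathbb E\|W_t-W_{t-k}\|_F^2\le2\eta^2k\sum_{s=\max\{0,t-k\}}^{t-1}\mathbb E\|\bar U_s\|_F^2+2\eta^2kmn.$$
Sum over $t$. For fixed $k$, each $s$ occurs at most $k$ times. The bounds $\sum_k\alpha\beta^kk\le1/\alpha$ and $\sum_k\alpha\beta^kk^2\le2/\alpha^2$ finish the proof. □

### B.2 Proof of Lemma 3.2

The function $\sqrt\psi$ is increasing and concave, and it vanishes at zero. It is therefore subadditive, so
$$\Psi(X+Y)\le2\Psi(X)+2\Psi(Y)\le2\Psi(X)+2\|Y\|_F^2.\tag{9}$$
Introduce
$$h=\frac{\eta\delta}\tau=\frac\alpha{300L},\quad\nu=\frac{\tau\sqrt{mn}}\delta,\quad B_t=\frac\tau\delta\bar U_t,\quad\Xi_t=\frac\tau\delta(U_t-\bar U_t),\quad\Psi_t=\Psi(N_t).$$
Then $W_{t+1}=W_t-h(B_t+\Xi_t)$, with $\|B_t+\Xi_t\|_F=\nu$ and $\|B_t\|_F\le\nu$.

Call step $t$ *good* if $t\ge m\ell/c^2$ and $\mathcal G_t$ holds, and *bad* otherwise. Each row of $(\tau/\delta)P_t$ is the corresponding row of $N_t$ clipped to length $\tau$. On a good step, Lemma 2.4 thus gives
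$$\langle N_t,B_t\rangle\ge\Psi_t/6,\qquad\|B_t\|_F^2\le9\Psi_t.\tag{10}$$
Consequently,
$$\langle\nabla_t,B_t\rangle\ge\Psi_t/6-3\|e_t\|_F\sqrt{\Psi_t}\ge\Psi_t/12-27\|e_t\|_F^2.$$
On a bad step we use $\langle\nabla_t,B_t\rangle\ge-\nu^2-\|\nabla_t\|_F^2$.

Define the finite quantities
$$\mathcal Q=\sum_{t<T}\mathbb E[\Psi_t\mathbf 1_{\rm good}],\qquad\mathcal E=\sum_{t<T}\mathbb E\|e_t\|_F^2,\qquad\mathcal B=\sum_{t<T}\mathbb E[(\nu^2+\|\nabla_t\|_F^2)\mathbf 1_{\rm bad}].$$
Smoothness gives $\mathbb E[f(W_{t+1})\mid\mathcal H_t]\le f(W_t)-h\langle\nabla_t,B_t\rangle+Lh^2\nu^2/2$. Summing over $t$,
$$\mathcal Q/12\le300L\Delta/\alpha+27\mathcal E+\mathcal B+\alpha T\nu^2.$$
Lemma 3.1 and (10) give
$$\mathcal E\le3\alpha\sigma^2T+\frac{6L\Delta}\alpha+\frac{12}{300^2}(9\mathcal Q+\mathcal B)+\alpha T\nu^2.$$
Since $27\cdot108/300^2<1/24$, the term in $\mathcal Q$ can be absorbed, and
$$\mathcal Q+\mathcal E\le C\big(L\Delta/\alpha+\alpha T(\sigma^2+\nu^2)+\mathcal B\big).$$

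To bound $\mathcal B$, note that $\|\nabla_t\|_F\le\sqrt{2L\Delta}+t\alpha\nu$ always. The steps with $t<m\ell/c^2\le1/\alpha$ contribute at most $Cm\ell(L\Delta+\nu^2)$. The later steps contribute at most $CT\cdot T^{-3}(L\Delta+T^2\nu^2)$. Hence
$$\mathcal B\le C(L\Delta/\alpha+m\ell\nu^2).$$

Finally, (9) gives
$$\sum_t\mathbb E\Psi(\nabla_t)\le2\mathcal Q+2\mathcal E+\mathcal B,\qquad\sum_t\mathbb E\Psi_t\le2\sum_t\mathbb E\Psi(\nabla_t)+2\mathcal E.$$
Substitute $\nu^2=mn\ell\tau^2/c^2$ and divide by $T$. □

### B.3 Proof of Theorem 3.3

The parameters satisfy $\alpha\sigma^2\le L\Delta/(\alpha T)=n\tau^2$ and $\alpha+m\ell/T\le2/(m\ell)$. Lemma 3.2 therefore gives $T^{-1}\sum_t\mathbb E\Psi(\nabla_t)\le Cn\tau^2$.

Split a matrix $X$ into its rows of length at most $\tau$ and its other rows. The first part has nuclear norm at most $\sqrt n$ times its Frobenius norm. The second has nuclear norm at most the sum of its row lengths. Thus
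$$\|X\|_*\le\sqrt{n\Psi(X)}+\Psi(X)/\tau.$$
Jensen's inequality gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|_*\le Cn\tau=C\sqrt{\frac{nL\Delta}{\alpha T}}.$$
Using $1/\alpha\le m\ell/c^2+\sqrt{\sigma^2T/(L\Delta)}$ yields (3). □

## C Star-convex case

### C.1 Proof of Theorem 3.5

We keep the notation of Appendix B, so $\Sigma^2=\sigma^2+\nu^2$. The hypotheses imply
$$\alpha\le\frac{\tau^2}{m\ell\Sigma^2}\le\frac{c^2}{m\ell},\qquad\alpha T\ge m\ell,\qquad\alpha^2T\Sigma^2=\tau^2.$$
Lemma 3.2 with $\Delta=LR^2/2$ therefore gives
$$\sum_{t<T}\mathbb E[\Psi(\nabla_t)+\Psi_t]\le C\tau^2/\alpha.\tag{11}$$
The function $u\mapsto\psi(\sqrt u)$ is concave and vanishes at zero. Its subadditivity gives
$$\psi(\|X\|_F)\le\Psi(X),\qquad\text{and hence}\qquad\|X\|_F\le\tau+\Psi(X)/\tau.\tag{12}$$

**Step 1: the accumulated bias.** We claim that
$$\sum_{t<T}\mathbb E\|B_t-aN_t\|_F\le C\tau/\alpha.\tag{13}$$
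On a bad step the norm is at most $C(\nu+\Psi_t/\tau)$, by (12). The expected number of bad steps is at most $Cm\ell$, and $m\ell\nu\le\Sigma\sqrt T=\tau/\alpha$. On a good step with $t<1/\alpha$, the norm is at most $C(\tau+\Psi_t/\tau)$, by (10) and (12). By (11), both kinds of step contribute at most $C\tau/\alpha$.

Now consider a good step with $t\ge1/\alpha$, so that $w_t\le2\alpha$. For every $s$ we have
$$\|N_s-(\tau/\delta)P_s\|_F\le\Psi_s/\tau,\qquad(\tau/\delta)\|P_s\|_F\le\sqrt{\Psi_s}.$$
Lemma 3.4, the inequality $\vartheta_t\sqrt{\Psi_t}\le\tau\vartheta_t^2+\Psi_t/\tau$ and Jensen's inequality give
$$\|B_t-aN_t\|_F\le Cm\ell\alpha\tau+\frac C\tau\Big(\Psi_t+\sum_{s\le t}\alpha\beta^{t-s}\Psi_s\Big).$$
Sum over $t$, using (11) and $m\ell\alpha^2T=m\ell\tau^2/\Sigma^2\le1$. This proves (13).

**Step 2: the potential.** We use the auxiliary sequence of heavy-ball analysis (Ghadimi et al., 2015),
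$$Y_t=W_t-\frac{ah\beta}\alpha N_{t-1},\qquad N_{-1}=0.$$
Since $N_t+(\beta/\alpha)(N_t-N_{t-1})=G_t$,
$$Y_{t+1}=Y_t'-h\zeta_t-h(B_t-aN_t),\qquad Y_t'=Y_t-ah\nabla_t,\qquad\zeta_t=a(G_t-\nabla_t)+\Xi_t.$$
Given $\mathcal F_t$, the variable $\zeta_t$ has mean zero and second moment at most $3\Sigma^2$.

Let $\Phi(Y)=(R^2+\|Y-W^*\|_F^2)^{1/2}$. This function is convex, $1$-Lipschitz and $(1/R)$-smooth. These three properties give
$$\mathbb E\Phi(Y_{t+1})\le\mathbb E\big[\Phi(Y_t)-ah\langle\nabla\Phi(Y_t'),\nabla_t\rangle+h\|B_t-aN_t\|_F\big]+\frac{3h^2\Sigma^2}{2R}.$$

Put $x=\|N_{t-1}\|_F+\|\nabla_t\|_F$. Then $\|Y_t'-W_t\|_F\le x/L$, so $\|\nabla\Phi(Y_t')-\nabla\Phi(W_t)\|_F\le\min\{2,x/\tau\}$. Star-convexity gives
$$\langle\nabla\Phi(Y_t'),\nabla_t\rangle\ge\frac{f(W_t)-f^*}{\Phi(W_t)}-\frac{2\psi(x)}\tau.$$
By (12) and subadditivity of $\sqrt\psi$, we have $\psi(x)\le2\Psi_{t-1}+2\Psi(\nabla_t)$.

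Now telescope, using (11), (13), $h\tau/\alpha\le R$ and $Th^2\Sigma^2\le R^2$. For every $t\le T$,
$$\mathbb E\Phi(Y_t)+ah\sum_{s<t}\mathbb E\frac{f(W_s)-f^*}{\Phi(W_s)}\le CR.$$
Moreover, $\Phi(W_t)\le\Phi(Y_t)+\|N_{t-1}\|_F/L$. By (11), (12) and $\alpha T\ge1$, this gives $T^{-1}\sum_t\mathbb E\Phi(W_t)\le CR$. Cauchy–Schwarz finishes the proof:
$$\Big(\frac1T\sum_{t<T}\mathbb E\sqrt{f(W_t)-f^*}\Big)^2\le\frac{CR^2}{hT}\le\frac{CR\Sigma}{\sqrt T}.\qquad\square$$

## D Limits of the deterministic sign

Here $\operatorname{Sign}(0)=0$.

### D.1 Proof of Proposition 3.6

Let $S=\mathbf 1\mathbf 1^\top-2\operatorname{diag}(0,1,1,1,1)$, padded with zeros to size $m\times n$. On the invariant plane with basis $e_1$ and $(0,1,1,1,1)/2$, the $5\times5$ block acts as $B=\begin{pmatrix}1&2\\2&2\end{pmatrix}$. The polar factor of $B$ is $(2B-3I)/\sqrt{17}$. Hence $O=\operatorname{polar}(S)$ has $O_{11}=-1/\sqrt{17}$.

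Set $A=e_1e_1^\top+S/200$ and $f(W)=\frac12\langle A,W\rangle^2$, and start with $\langle A,W_0\rangle>0$. While $\langle A,W_s\rangle>0$ for all $s\le t$, the momentum is a positive multiple of $A$. Then $O_t=O$ and
$$\hat O_{t,ij}=\operatorname{sign}(O_{ij})\,q(|O_{ij}|),\qquad q(x)=\frac x{\sqrt{1-\beta^{t+1}}\,x+\varepsilon}.$$
On $[0,1]$ we have $xq(1)\le q(x)\le q(1)$. Therefore
$$\langle A,\hat O_t\rangle\le\Big(\frac{25}{200}-\frac1{\sqrt{17}}\Big)q(1)\le-\frac{q(1)}{10},\qquad\|\hat O_t\|_F\le5q(1).$$
By induction, $\langle A,W_t\rangle$ increases by at least $\eta\sqrt{mn}/50$ at every step. □

### D.2 Proof of Theorem 3.7

Periodic instances for sign methods also appear in Tao et al. (2026), and skewed noise in Karimireddy et al. (2019).

**Reduction to vectors.** For $x\in\mathbb R^k$ let $\iota(x)=n^{-1/2}I_n\otimes x$, padded with zero rows. This map is a Frobenius isometry, and $\|\iota(x)\|_*=\sqrt n\|x\|$. Given $\tilde f$ on $\mathbb R^k$, take $f=\tilde f\circ\iota^*$ and $W_0=0$, and embed the gradient noise by $\iota$.

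Suppose the vector momentum $\tilde N_t$ has the same nonempty support at every step. The nonzero entries of $O_t$ then have one common modulus, independent of $t$. Hence $U_t$ is a positive multiple of $\iota(\operatorname{sign}\tilde N_t)$, and $x_t=\iota^*W_t$ satisfies
$$x_{t+1}=x_t-u\operatorname{sign}\tilde N_t.$$
Here $u>0$ depends only on $\eta,m,n$ and the support size. Condition (1) holds with $\kappa=k^{-1/2}$, because the $\ell_1$ norm dominates the Euclidean norm. Both instances below have constant support.

**First instance.** We use one coordinate and exact gradients. Put
$$b=\sqrt{\frac{L\Delta}{50(1+\alpha T)}},\qquad\omega=\frac L{5b},\qquad\gamma=\omega u.$$

If $\gamma>\pi/2$, choose a multiple $\omega'$ of $2\pi/u$ in $[\omega,5\omega]$, and set $\tilde f(x)=-(b/\omega')\sin(\omega'x)$. This function is $L$-smooth with gap at most $5b^2/L\le\Delta$. Its derivative equals $-b$ at every iterate.

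If $\gamma\le\pi/2$, put $\mu=2b\min\{1,\pi(\alpha+1/T)/\gamma\}$ and define
$$-\tilde f'(x)=b\sin(\omega x+\gamma/2)+\big(\mu-\tfrac L2(x-Tu)_+\big)_+.$$
This function is $L$-smooth, and its gap is at most
$$\frac{2b}\omega+\mu Tu+\frac{\mu^2}L\le\big(14+10\pi(1+\alpha T)\big)\frac{b^2}L\le\Delta.$$
For $t<T$ let $g_t=-\tilde f'(tu)=\mu+b\sin((t+\frac12)\gamma)$. If $\mu=2b$, then $g_t\ge b$ and $x_t=tu$ throughout.

Suppose instead that $\mu<2b$. The partial sums
$$p_t=\sum_{s\le t}\sin\big((s+\tfrac12)\gamma\big)=\frac{\sin^2((t+1)\gamma/2)}{\sin(\gamma/2)}$$
lie in $[0,\pi/\gamma]$. Summation by parts gives
$$\sum_{s\le t}\alpha\beta^{t-s}g_s\ge(1-\beta^{t+1})(\mu-\pi\alpha b/\gamma)>0,$$
so again $x_t=tu$ by induction. In this case $\gamma>\pi/T$. Since $p_{T-1}\ge0$,
$$\sum_{t<T}g_t^2\ge b^2\Big(\frac T2-\frac{\sin2T\gamma}{4\sin\gamma}\Big)\ge\frac{3Tb^2}8.$$
Also $|g_t|\le3b$. In every case, the average gradient norm is at least
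$$\frac b8\ge\frac1C\sqrt{\frac{L\Delta}{1+\alpha T}}.\tag{14}$$

**Second instance.** Let $v=(0,1,\dots,1)$ and $d=e_1+3v/(k-1)$, so that $1\le\|d\|^2\le10$. Put
$$b=\min\left\{\frac{\sigma\sqrt{(k-1)\alpha}}{120},\sqrt{\frac{L\Delta}{10}}\right\},\qquad\tilde f(x)=\phi(\langle d,x\rangle),\qquad\phi'(y)=b\min\{1,e^{Ly/(10b)}\}.$$
This function is $L$-smooth with gap $10b^2/L\le\Delta$.

Let $p=\alpha/100$ and $r=12b/(k-1)$. The gradient noise is $r(\chi_t/p-1+\upsilon_t)v$, where $\chi_t$ is Bernoulli$(p)$ and $\upsilon_t$ is uniform on $[-\frac14,\frac14]$, all independent. It has mean zero and variance at most $(k-1)r^2/p\le\sigma^2$.

The first momentum coordinate is always positive. The others are equal to one another and almost surely nonzero. Their stochastic gradients are at most $r(\chi_t/p-\frac12)$, so their momentum is negative on the event
$$A_t=\Big\{p^{-1}\sum_{s\le t}w_{t,s}\chi_s<\tfrac12\Big\}.$$
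Let $j=\lceil6/\alpha\rceil$. The probability that $\chi_s=1$ for some $t-j<s\le t$ is at most $0.07$. The older terms on the left of the inequality defining $A_t$ have total mean at most $\beta^j\le e^{-6}$. Thus $\mathbb P(A_t^c)\le0.07+2e^{-6}<0.08$.

The quantity $y_t=\langle d,x_t\rangle$ increases by $2u$ on $A_t$ and decreases by at most $4u$ otherwise. For $y_t<0$, more than $t/3$ of the earlier events must fail. By Markov's inequality this has probability at most $0.24$. Hence, for every $t$,
$$\mathbb E\|\nabla\tilde f(x_t)\|\ge\frac{3b}4\ge\frac1C\min\{\sigma\sqrt{k\alpha},\sqrt{L\Delta}\}.\tag{15}$$

**Conclusion.** Put $\alpha_*=\sqrt{L\Delta/(k\sigma^2T)}$. The hypothesis on $T$ gives $\alpha_*T\ge1$. Use (14) if $\alpha\le\alpha_*$ and (15) otherwise. Each bound is then at least $C^{-1}(kL\Delta\sigma^2/T)^{1/4}$. The embedding multiplies this by $\sqrt n$, and $k^{1/4}=\kappa^{-1/2}$. □
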